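\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\cX{\mathcal{X}}
\newcommand\cH{\mathcal{H}}
\newcommand\one{\mathbf{1}}

\begin{document}

\title{\bf Overlap Across Contexts: An Identification Criterion and the Value of
Log-Probabilities for Dynamic Causal Inference with Generated Text}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To change one feature of a text while holding the rest fixed, one must know
which treated segments correspond to which untreated ones. A deconfounder
learned from outcomes does not supply this correspondence. We show when a
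generative model does. We consider generated documents with a fixed number of
segments, and assume that the dependence between the treatment and the remaining
content is bounded uniformly over contexts. Call two segments interchangeable if
their likelihood ratio, given their treatment values, is bounded over contexts.
The mean potential outcomes given the preceding text are identified if
interchangeable segments with the same treatment have the same consequences. The
condition is also necessary when segments contain an independent noise
coordinate. Under this condition, with known overlap bounds and enough queries to
the generator, matching on log-probabilities gives root-$N$ inference without
fitting any nuisance model. Finally, we find the minimax rates in a one-segment,
approximately Gaussian model with unbounded prompts. Scoring segments under other
prompts gives the rate $N^{-1/2}$ with polynomially many queries. Drawing $n$
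segments with their internal representations gives only
$N^{-1/2}+(\log n)^{-1/2}$.
\end{abstract}

\section{Introduction}

Experiments with text and video often ask how a respondent would have reacted if
one feature of a passage had been different and everything else had stayed the
same. Randomizing documents reveals the average response to each document. It
does not reveal what ``everything else'' is, and so it leaves the effect of the
feature undetermined.

GenAI-Powered Inference (GPI) addresses this problem with the internal
representations of a generative model \citep{imai2026}. \citet{nakamura2026}
extend it to sequences of treatment features. They learn a deconfounder for each
segment by outcome regression, and argue that all deconfounders satisfying mean
independence and overlap lead to the same effect. We begin with a small example
in which two such deconfounders disagree. The example raises two questions. When
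is the effect of a feature identified? And what does access to a generative model
contribute?

In this paper, we answer both questions under a strengthened form of overlap. The
idea comes from the sequential setting, where the same segment can follow many
different contexts. Suppose that in every context the treatment depends on the
remaining content only up to a bounded factor. Then a segment and its
counterfactual version must gain and lose probability together as the context
changes. Overlap, usually a regularity condition, thus restricts which segments
can be counterfactuals of each other.

Our first result shows that this restriction is all that the assumption provides
(Theorem~\ref{thm:id}). We call two segments interchangeable when their
log-probabilities, given their treatment values, differ by a bounded amount over
all contexts. The mean potential outcomes given the preceding text are identified
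if exchanging such segments within a treatment arm has no effect on later mean
outcomes. When segments contain an independent noise coordinate, the converse
also holds. The result needs no linearity, smoothness, or independence between
treatment and confounders.

Second, we propose \emph{probe matching}. It scores segments under a list of probe
contexts and matches those with similar scores. Given the overlap bounds and a
bound on the resolution of the probes, it yields a finite-sample confidence
interval. Under the identification criterion, with noisy outcomes and enough
generator queries, it is asymptotically normal at the root-$N$ rate
(Theorem~\ref{thm:est}). No representation, outcome model, or propensity model is
fitted.

Third, we show that scoring cannot be replaced by sampling
(Theorem~\ref{thm:minimax}). In a one-segment, approximately Gaussian model with
unbounded prompts, error $\epsilon$ is attainable with polynomially many scores.
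A method that only draws segments needs $\exp\{\Omega(\epsilon^{-2})\}$ draws. This
holds even if it chooses the prompts and sees internal representations that are
bi-Lipschitz in the confounders.

Section~\ref{sec:example} gives the example. Section~\ref{sec:method} develops
identification and estimation, Section~\ref{sec:minimax} compares the two kinds of
access, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in
the Appendix.

\paragraph{Related Literature.}
Work on text as treatment adjusts for measured or learned features
\citep{pryzant2021,fong2023,gui2023,imai2026}. \citet{feldman2026} and
\citet{neubrander2026} study representations that encode the treatment, and the
former bound the bias of imperfect controls under a Lipschitz condition.
\citet{athey2026} use the log-probabilities of exposed and unexposed draws in the
context that produced them. We use the probability of a segment in contexts that
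did not produce it.

The closest identification result is that of \citet{cai2025}. They show that
overlap can replace unconfoundedness when the covariate--outcome law belongs to a
given class whose members have sufficiently large density ratios. We also combine
bounded selection with unbounded likelihood ratios. However, we posit no class of
outcome laws, and our ratios compare two segments under one observable generator.
The argument is a relative of identification at infinity
\citep{chamberlain1986}, and logarithmic rates under bounded selection arise in
Gaussian mean estimation \citep{ma2024}.

Contexts also identify latent factors in nonlinear independent component
analysis, under conditional independence \citep{hyvarinen2019,yao2022}.
\citet{park2024} relate concepts to log-probability differences between
counterfactual pairs that are given in advance. The idea of describing an
expression by the contexts in which it occurs goes back to \citet{harris1954}.
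Our weights are match counts, as in \citet{abadie2006}, computed by network flow,
as in \citet{rosenbaum1989}. Differences between interfaces to a generator have
been studied for other tasks by \citet{rege2026} and \citet{price2026}.

\section{Motivating Example: A Spurious Position Effect}\label{sec:example}

Consider a stylized version of the Hong Kong experiment of \citet{fong2023}.
There are four possible sentences. Each may mention the U.S.\ commitment ($W=1$)
and may use forceful language ($U=1$). Let $\P(W=1)=1/2$ and
$\P(U=W\mid W)=3/4$. A vignette consists of two independent sentences, and the
outcome is $Y=U_1$. The treatment has no effect, so every intervention on it
gives the mean outcome $1/2$.

Now consider the deconfounder $f=\one\{U=W\}$. The pair $(W,f)$ determines the
sentence, so all mean independence conditions hold. Since $f$ is independent of
$W$, overlap and independent support hold as well. Yet adjusting for $f$ gives
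$1/4+w_1/2$ for the treatment path $(w_1,w_2)$. The analyst finds an effect in
the first position and none in the second. Theorem~1 of \citet{nakamura2026}
therefore needs an additional hypothesis.\footnote{We read the second part of
their Assumption~5 as the independent support property of their Proposition~1.
Taken literally it excludes every nonconstant confounder, because their function
$g'$ may be the identity.} The ambiguity is of the kind familiar from
unsupervised disentanglement \citep{locatello2019}.

A second context exposes the problem. Suppose that some prompt makes forceful
language almost certain and leaves $\P(W=1\mid U)$ unchanged. Under that prompt
$U$ still satisfies overlap, whereas $f$ is almost equal to $W$. We now develop
this observation in general.

\section{The Proposed Methodology}\label{sec:method}

\subsection{Setup}

A document $\bar X=(X_1,\ldots,X_S)$ has a fixed number $S$ of segments, each in
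a standard Borel space $\cX$. A segment may include its internal representation.
The treatment is $W_s=g_W(X_s)\in\{0,1\}$ for a known function $g_W$, and
$\cX_w=\{x:g_W(x)=w\}$. All maps and kernels are measurable.

\begin{assumption}[Randomized experiment]\label{a:exp}
The pairs $(\bar X_i,Y_i)$, $i=1,\ldots,N$, are independent and identically
distributed. Documents are drawn from a generative model with a fixed prompt and
are assigned at random. The outcome $Y_i\in[0,1]$ is the potential outcome under
the assigned document.
\end{assumption}

The mean response to a document is then $m(\bar x)=\E[Y\mid\bar X=\bar x]$.

\subsection{Deep generative models}

The context $H_s$ of segment $s$ consists of the prompt and $X_1,\ldots,X_{s-1}$.
We write $hx$ for the context $h$ followed by $x$. For each position, fix a set
$\cH_s$ that contains all possible values of $H_s$, which we call experimental
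contexts. The set may also contain other prompts that no respondent sees. Let
$P^h$ be the law of the next segment in context $h$, and let $P^h_w$ be that law
given $W=w$. We omit the position from the notation when it is clear.

\begin{assumption}[Positive generator]\label{a:gen}
Each $P^h$ has a strictly positive density $p(x\mid h)$ with respect to a common
$\sigma$-finite measure $\lambda$. In experimental contexts,
$P^h(W=w)\ge c_0>0$ for $w=0,1$.
\end{assumption}

A \emph{specification} states what is held fixed. For each position it consists
of a content map $z$ from $\cX$ to a standard Borel space, and two wording kernels
$\rho_0,\rho_1$. For almost every content $\zeta$, the law
$\rho_w(\cdot\mid\zeta)$ is carried by $\{x\in\cX_w:z(x)=\zeta\}$. These objects
do not depend on the context. Let $K^h$ be the law of $Z=z(X)$ under $P^h$, and
define
\[
T^h_w(dx)=\int\rho_w(dx\mid\zeta)\,K^h(d\zeta).
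\]
This is the law of a segment whose content arises naturally and is then expressed
with treatment $w$.

\begin{assumption}[Overlap across contexts]\label{a:overlap}
There is $\Gamma<\infty$ such that the true specification satisfies
\[
\Gamma^{-1}T^h_w\ \le\ P^h_w\ \le\ \Gamma\,T^h_w
\qquad\text{for all } s,\ h\in\cH_s,\ w\in\{0,1\}.
\]
\end{assumption}

In words, conditioning on the treatment and intervening on it differ by a bounded
factor. Projecting on the content gives
$\P(W=w\mid Z,h)\ge P^h(W=w)/\Gamma$. This has the form of the bounded relative
overlap of \citet{nakamura2026}. Our assumption is stronger than theirs in two
ways. It is two-sided and holds in every context. It also requires the content to
be broad enough that the remaining wording depends on the context only up to a
bounded factor. In experimental contexts it implies
\begin{equation}\label{eq:c}
\P(W=w\mid Z,h)\ \ge\ c:=c_0/\Gamma .
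\end{equation}

The true specification is unknown. We call a specification \emph{admissible} if it
satisfies Assumption~\ref{a:overlap} with some finite constant. We call it a
\emph{twin specification} if $(W,Z)$ determines the segment outside a null set, so
that each segment has exactly one counterfactual version.

\subsection{Causal estimand under dynamic stochastic interventions}

For a treatment path $\bar w\in\{0,1\}^S$, define recursively
\begin{equation}\label{eq:theta}
\theta_{S+1}(\cdot\,;\bar w)=m,\qquad
\theta_s(h;\bar w)=\int\theta_{s+1}(hx;\bar w)\,T^h_{w_s}(dx).
\end{equation}
Thus $\theta_s(h;\bar w)$ is the mean outcome when the text begins with $h$ and
the remaining treatments are set to $w_s,\ldots,w_S$. For a given distribution $Q$
on paths, the estimand is
\[
\Psi=\sum_{\bar w}Q(\bar w)\,\theta_1(H_1;\bar w).
\]
The incremental intervention of \citet{nakamura2026} is one such $Q$. It is
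determined by the generator, and we treat it as known.

Suppose that their confounding features $U_s$ are functions of the content.
Suppose also, as they do, that $m$ and the law of $U_s$ given $H_s$ depend on the
text only through treatments and confounding features. Since $U_s$ has the same
law under $T^h_w$ and $P^h$, recursion~\eqref{eq:theta} is then their g-formula,
and $\Psi$ is their estimand. In a twin specification these two conditions hold
automatically with $U=Z$.

\subsection{Nonparametric identification}

For each position choose \emph{probes} $h_0,h_1,\ldots\in\cH_s$ whose laws are
dense in $\{P^h:h\in\cH_s\}$ for total variation. Such a list exists because
$L^1(\lambda)$ is separable. For $x\in\cX_w$ define the score
\[
\ell_h(x)=\log\frac{dP^h_w}{dP^{h_0}_w}(x)
=\log\frac{p(x\mid h)}{p(x\mid h_0)}-\log\frac{P^h(W=w)}{P^{h_0}(W=w)} .
\]
Scores depend only on the generator and on $g_W$. Up to a bounded error, however,
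they are functions of the unknown content.

\begin{proposition}[Scores measure content]\label{prop:score}
Under Assumptions~\ref{a:gen} and~\ref{a:overlap}, let
$L_h=\log dK^h/dK^{h_0}$. For every $h\in\cH_s$ and almost every $x$,
\[
|\ell_h(x)-L_h(z(x))|\le2\log\Gamma .
\]
\end{proposition}

The proof is in Appendix~\ref{pf:score}. The function $L_h$ is the same in both
arms, and this is what links them.

\begin{definition}[Interchangeability and invariance]
Let $D(x,x')=\sup_j|\ell_{h_j}(x)-\ell_{h_j}(x')|$. Two segments are
\emph{interchangeable} if $D(x,x')<\infty$. \emph{Invariance} holds at position
$s$ if, for every $\bar w$ and almost every experimental context $h$, there is a
$\lambda$-null set outside which
\[
x,x'\in\cX_{w_s},\quad D(x,x')<\infty
\quad\Longrightarrow\quad
\theta_{s+1}(hx;\bar w)=\theta_{s+1}(hx';\bar w).
\]
\end{definition}

For the converse below we say that segments have a \emph{noise coordinate} if each
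contains a uniform variable on $[0,1]$ that is independent of the rest of the
segment in every context. This variable must affect neither the treatment, nor
later segments, nor the outcome. One can always be appended. Doing so amounts to
allowing the counterfactual version of a segment to be random.

\begin{theorem}[Nonparametric identification]\label{thm:id}
Suppose Assumptions~\ref{a:exp}--\ref{a:overlap} hold.
\begin{enumerate}
\item[(a)] If invariance holds at positions $s,\ldots,S$, then all admissible
specifications give the same $\theta_s,\ldots,\theta_S$ almost everywhere. In
particular, invariance at every position identifies $\Psi$ for every $Q$.
\item[(b)] Suppose segments have a noise coordinate and invariance fails. Let $s$
be the last position at which it fails. Then there are a path $\bar w$ and two
admissible twin specifications whose values of $\theta_s(H_s;\bar w)$ differ with
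positive probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:id}. Part~(a) does not require $\Gamma$ to be
known. It also shows, by backward induction, that invariance at all positions is a
property of the generator and of $m$ alone. The two specifications in part~(b)
share the generator and the outcome distribution, so no internal representation
can distinguish them. Part~(b) concerns the conditional means $\theta_s$, and does
not exclude that a particular average of them is identified.

We give three examples. In each, $Z=U$, the wording given $(W,U)$ does not depend
on the context, and the propensity score is bounded away from zero and one. The
outcome depends on the text through $(\bar W,\bar U)$. The propensity score and
the way in which $(W,U)$ is encoded are otherwise arbitrary.

\begin{enumerate}
\item \emph{Autoregressive confounders.} Let
$U_s=AU_{s-1}+\phi W_{s-1}+\xi_s$, with $A$ invertible and $\xi_s$ standard
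normal. Then $L_h(u)-L_h(u')$ is the inner product of $u-u'$ with a vector that
ranges over the whole space. Interchangeable segments therefore share $U$, and
invariance holds for $s\ge2$. It also holds for $s=1$ if $\cH_1$ contains prompts
that shift the mean of $U_1$ in the same way.

\item \emph{Recurring topics.} Let $U$ be one of finitely many topics, with
$\P(U=u\mid h)$ proportional to $\alpha_u>0$ plus the number of earlier segments
on topic $u$. Repeating topic $u$ a total of $k$ times raises its log-odds against
every other topic by $\log(1+k/\alpha_u)$. If $\cH_s$ contains such prompts of all
lengths, invariance holds.

\item \emph{Finitely many laws.} If $\{P^h:h\in\cH_s\}$ is finite, all segments
are interchangeable. Invariance then requires that a segment matter only through
its treatment. The simulation design of \citet{nakamura2026}, with the length held
fixed, has at most two such laws per position. Invariance fails there at the last
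position.
\end{enumerate}

\subsection{Estimation and inference}\label{sec:est}

We next show that no learning of the deconfounder is needed. The \emph{exact
profile} of a segment is $\ell(x)=(\ell_{h_1}(x),\ldots,\ell_{h_J}(x))$. To allow
for approximate scores, we accept any profile $\ell:\cX\to\R^J$ such that, for
some function $L$ and a known constant $b$,
\begin{equation}\label{eq:profile}
\|\ell(x)-L(z(x))\|_\infty\le b\qquad\text{for almost every }x .
\end{equation}
By Proposition~\ref{prop:score}, the exact profile qualifies with $b=2\log\Gamma$.
We take $c$ in~\eqref{eq:c} as known, set $C=\lceil2/c\rceil$, and choose a pool
size $M$. Probe matching performs the following steps, independently for each
respondent $i$ and position $s$.

\begin{enumerate}
\item Draw $M-1$ new segments from the generator in context $H_{is}$. Insert
$X_{is}$ at a uniformly random place among them.
\item Compute the profiles of the $M$ segments. Call those with treatment $W_{is}$
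\emph{donors}.
\item Assign as many of the $M$ segments as possible to donors. A segment may be
assigned to any donor, itself included, whose profile is within $2b+1$ of its own
in $\|\cdot\|_\infty$. Each donor receives at most $C$ segments. Solve this
maximum flow problem by a fixed rule.
\item Let $\kappa_{is}$ be the number of segments assigned to $X_{is}$.
\end{enumerate}
The weights and the estimator are
\[
\omega_i=Q(\bar W_i)\prod_{s=1}^S\kappa_{is},\qquad
\widehat\Psi=\frac1N\sum_{i=1}^N\omega_iY_i .
\]
Let $\eta=1-\E[\omega_i]$ be the mass lost to unassigned segments, and let
$\hat\eta=1-N^{-1}\sum_i\omega_i$. We say that the profiles have \emph{resolution}
$\epsilon$ if, for all $s$, all $\bar w$, and almost every experimental $h$,
outside a null set,
\[
x,x'\in\cX_{w_s},\quad\|\ell(x)-\ell(x')\|_\infty\le4b+1
\quad\Longrightarrow\quad
|\theta_{s+1}(hx;\bar w)-\theta_{s+1}(hx';\bar w)|\le\epsilon .
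\]

\begin{theorem}[Inference by probe matching]\label{thm:est}
Suppose Assumptions~\ref{a:exp}--\ref{a:overlap} hold.
\begin{enumerate}
\item[(a)] If the profiles satisfy~\eqref{eq:profile} and have resolution
$\epsilon$, then $-\eta-S\epsilon\le\E\widehat\Psi-\Psi\le S\epsilon$. For every
$N$ and $M$, with probability at least $1-\alpha$,
\[
\widehat\Psi-S\epsilon-r_N\ \le\ \Psi\ \le\ \widehat\Psi+\hat\eta+S\epsilon+r_N,
\qquad r_N=C^S\sqrt{\frac{\log(2/\alpha)}{2N}} .
\]
\item[(b)] Suppose invariance holds at every position, exact profiles are used
with a fixed $b\ge2\log\Gamma$, and $\mathrm{Var}(Y\mid\bar X)$ is bounded away
from zero. There are finite thresholds $J_N$ and $M_N(J)$, depending on the model,
such that for $J\ge J_N$ and $M\ge M_N(J)$,
\[
\sqrt N(\widehat\Psi-\Psi)/\hat\sigma\ \xrightarrow{d}\ \mathcal N(0,1),
\]
where $\hat\sigma^2$ is the sample variance of $\omega_iY_i$.
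\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:est}. Increasing $J$ and $M$ costs computation
but no respondents. In the recurring topics example the thresholds are explicit.
Take $h_0$ empty and one probe per topic, long enough that
$\log(1+k/\alpha_u)>6b+1$. Then $\epsilon=0$, and Lemma~\ref{lem:unassigned} gives
$\eta\le3SJ/(cM)$. Any $M$ with $M/\sqrt N\to\infty$ suffices.

With finitely many contexts, invariance usually fails and some bias remains. For
one segment and any generator, this bias is controlled by the ambiguity that the
model itself leaves at a larger overlap constant.

\begin{proposition}[Bias and the identification gap]\label{prop:gap}
Suppose Assumptions~\ref{a:exp}--\ref{a:overlap} hold, $S=1$, and segments have a
noise coordinate. Let $\cH_1=\{h_0,\ldots,h_J\}$, where $h_0$ is the experimental
prompt, and use exact profiles with $b=2\log\Gamma$. Let $\Delta$ be the supremum
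of the difference in $\theta_1(h_0;w)$, over $w$ and over pairs of specifications
that are admissible with constant $6\Gamma^{14}$. Then
\[
|\E\widehat\Psi-\Psi|\le\eta+4C\Gamma^2\Delta/c_0 .
\]
\end{proposition}

The proof is in Appendix~\ref{pf:gap}.

\section{The Value of Log-Probabilities}\label{sec:minimax}

\subsection{Setup}

We now ask whether internal representations and a large generated corpus could
replace scores. Let $S=1$, let $\varphi$ be the standard normal density on $\R^d$,
and fix $t\in[1,\infty]$. The contexts are the vectors $h\in\R^d$ with
$\|h\|_\infty\le t$, and the experiment uses $h=0$. The class $\mathcal P_t$
consists of all models with the following properties.
\begin{enumerate}
\item In context $h$, the pair $(W,U)$ has a density $k$ with
$\varphi(u-h)/4\le k(w,u\mid h)\le\varphi(u-h)$.
\item The segment is $X=(W,R)$, with internal representation $R=\Phi_W(U)$. Each
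$\Phi_w$ is a $C^1$ diffeomorphism of $\R^d$, and both it and its inverse are
$2$-Lipschitz.
\item The mean outcome $\mu(w,u)\in[0,1]$ is $1$-Lipschitz in $u$.
\end{enumerate}
The functions $k$, $\Phi_w$, and $\mu$ are unknown. Assumptions~\ref{a:gen}
and~\ref{a:overlap} hold with $Z=U$, $\Gamma=4$, and $c_0=1/4$. The target is
$\tau=\E[\mu(1,U)-\mu(0,U)\mid h=0]$.

An estimator sees the $N$ respondents and makes $n$ adaptive queries. A
\emph{sampling query} chooses $h$ and returns a draw $X\sim P^h$ together with
$\log p(X\mid h)$. A \emph{scoring query} chooses both $x$ and $h$ and returns
$\log p(x\mid h)$. Let $\mathcal R_{\rm sample}$ be the minimax value of
$\E|\hat\tau-\tau|$ over $\mathcal P_t$ with sampling queries only. Let
$\mathcal R_{\rm score}$ be the minimax value when both kinds are allowed.

\subsection{Results}

\begin{theorem}[Minimax rates]\label{thm:minimax}
For all $N\ge1$ and $t\in[1,\infty]$, up to constants depending only on $d$,
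\begin{align*}
\mathcal R_{\rm score}&\asymp\frac1{\sqrt N}+\frac1t
&&\text{if } n\ge2(d+2)N^{2+d/2},\\
\mathcal R_{\rm sample}&\asymp\frac1{\sqrt N}+\frac1t+\frac1{\sqrt{\log n}}
&&\text{if } n\ge2 .
\end{align*}
Both rates are attained by probe matching, the second with estimated profiles.
\end{theorem}

The proof is in Appendix~\ref{pf:minimax}. When $t=\infty$, error $\epsilon$ takes
$O(\epsilon^{-4-d})$ queries with scoring and $\exp\{\Theta(\epsilon^{-2})\}$
without it. The logarithmic lower bound holds even if $m$ is known. The reason is
that a segment is best located by contexts in which it is very unlikely. Sampling
almost never produces those pairs, whereas a model with open weights can evaluate
them directly.

\section{Conclusion}\label{sec:conclusion}

Under overlap across contexts, the effects of a text feature are identified when
segments that the generator treats as interchangeable have the same consequences.
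With a noise coordinate, this criterion is exact for the family of conditional
mean outcomes. Log-probabilities turn it into an estimator, and in the model of
Section~\ref{sec:minimax} they reduce the number of queries exponentially.

Several limitations remain. Assumption~\ref{a:overlap} is a substantive claim
about the probes, and it becomes stronger as probes are added. A language model
with bounded logits and segments of bounded length makes all segments
interchangeable. For such a model the relevant statements are the quantitative
ones, Theorem~\ref{thm:est}(a) and Proposition~\ref{prop:gap}, and the resolution
must be supplied as a sensitivity parameter. The documents must be drawn from the
generator, so regenerated human text is not covered. Our bound on the weights
grows exponentially in $S$. Finally, we report no simulations or empirical
results. Measuring the resolution of current language models is the natural next
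step.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Theoretical Proofs}

Two measures are \emph{within a factor} $A$ if each is at most $A$ times the
other. For a fixed position $s$ and path $\bar w$, we write
$\phi_h(x)=\theta_{s+1}(hx;\bar w)\in[0,1]$. The two lemmas are proved in
Appendix~\ref{pf:lemmas}.

\subsection{Proof of Proposition~\ref{prop:score}}\label{pf:score}

The laws $K^h$ are images of equivalent measures, so they are equivalent. Since
$\rho_w(\cdot\mid\zeta)$ is carried by $\{z=\zeta\}$, we have
$dT^h_w/dT^{h_0}_w=\exp(L_h\circ z)$. By Assumption~\ref{a:overlap}, replacing
$T^h_w$ by $P^h_w$ and $T^{h_0}_w$ by $P^{h_0}_w$ changes this ratio by a factor of
at most $\Gamma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:id}}\label{pf:id}

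\paragraph{Part (a).}
Let $(z',\rho')$ be admissible with constant $\Gamma'$, and let $\theta'$ denote
its means. We have $\theta'_{S+1}=\theta_{S+1}$. It suffices to show that if
$\theta'_{s+1}=\theta_{s+1}$ almost everywhere and invariance holds at $s$, then
$\theta'_s=\theta_s$ almost everywhere.

Fix $\bar w$ and $h$. Draw $X\sim P^h$, and then
$\tilde X\sim\rho_{w_s}(\cdot\mid z(X))$ and
$\tilde X'\sim\rho'_{w_s}(\cdot\mid z'(X))$. By admissibility, all three have laws
absolutely continuous with respect to $\lambda$. Apply
Proposition~\ref{prop:score} to both specifications and to the countably many
probes. Almost surely,
\[
D(X,\tilde X)\le4\log\Gamma,\qquad D(X,\tilde X')\le4\log\Gamma' .
\]
Hence $\tilde X$ and $\tilde X'$ are interchangeable members of $\cX_{w_s}$. For
almost every $h$, invariance and the induction hypothesis give
$\theta_s(h;\bar w)=\E\phi_h(\tilde X)=\E\phi_h(\tilde X')=\theta'_s(h;\bar w)$.

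\paragraph{Part (b).}
We use the following consequence of the duality theorem of \citet{kellerer1984};
see also \citet{beiglbock2009}. \emph{Let $P$ be a Borel probability measure on a
Polish space $E$, and let $B\subset E^2$ be Borel. If every coupling of $P$ with
itself gives $B$ measure zero, then
$B\subset(E_0\times E)\cup(E\times E_0)$ for some $P$-null set $E_0$.}

By part~(a), all admissible specifications share $\theta_{s+1}$. Neither this
function nor the scores depend on noise coordinates, so we drop those coordinates
from the notation. Fix a path for which invariance fails at $s$. By symmetry of the
arms we may take $w_s=1$.

The map $h\mapsto(\phi_h,p(\cdot\mid h))$ takes values in the separable space
$L^1(P_1^{h_0})\times L^1(\lambda)$. Almost every experimental context is mapped
into the support of the law of this map. We can therefore choose such a context
$h^*$ for which the implication that defines invariance fails outside every null
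set.

Let $B=\{(x,x')\in\cX_1^2:D(x,x')<\infty,\ \phi_{h^*}(x')>\phi_{h^*}(x)\}$. Since
$D$ is symmetric, $B$ is not contained in any set of the form in Kellerer's
theorem. Some coupling of $P_1^{h_0}$ with itself therefore charges
$B\cap\{D\le a\}$ for some finite $a$. Let $\gamma$ be one half of its restriction
to that set.

At position $s$, use the two specifications that Lemma~\ref{lem:rematch} builds
from $\gamma$. At every other position, give both the specification that the lemma
builds from the zero measure. For almost every $h$, the two values of
$\theta_s(h;\bar w)$ differ by
\[
\delta(h)=P^h(W=0)\int\nu_h(x)\{\phi_h(x')-\phi_h(x)\}\,\gamma(dx,dx').
\]
Since $\nu_{h^*}>0$ and $\gamma\ne0$ is carried by $B$, we have $\delta(h^*)>0$.

The marginals of $\gamma$ are at most $P_1^{h_0}$, and $0\le\phi_h\le1$. By the
continuity statement in the lemma and dominated convergence, $\delta$ is a
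continuous function of $(\phi_h,p(\cdot\mid h))$. It is therefore positive on a
neighborhood of the image of $h^*$. By the choice of $h^*$, that neighborhood has
positive probability. \qed

\subsection{Proof of Theorem~\ref{thm:est}}\label{pf:est}

\paragraph{The bias.}
Fix $\bar w$, $s$, and an experimental context $h$, and write $w=w_s$. Given
$H_s=h$, the pool consists of $M$ independent draws from $P^h$. The place of the
observed segment is uniform and independent of the pool.

Run the assignment with the segments of treatment $w$ as donors. Let $X$ be a
uniformly chosen member of the pool, $A$ the event that it is assigned, and $X'$
its donor. Counting assignments by donor and by assigned segment gives, for every
bounded $\phi$,
\begin{equation}\label{eq:count}
\E[\kappa_s\one\{W_s=w\}\phi(X_s)\mid H_s=h]=\E[\one_A\,\phi(X')]
=:\int\phi\,dG^h_w .
\end{equation}
The measure $G^h_w$ is at most $CP^h$. Its mass is $1-\eta_s(h)$, where
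$\eta_s(h)=\P(A^c)$.

Draw $\tilde X\sim\rho_w(\cdot\mid z(X))$. Its law is $T^h_w\le P^h/c\le CP^h$, and
$\theta_s(h;\bar w)=\E\phi_h(\tilde X)$. By~\eqref{eq:profile} and the matching
rule,
\begin{equation}\label{eq:close}
\|\ell(X')-\ell(\tilde X)\|_\infty\le4b+1\qquad\text{almost surely on }A .
\end{equation}
Put $e_s(h)=\E[\one_A|\phi_h(X')-\phi_h(\tilde X)|]$. Since $0\le\phi_h\le1$,
\begin{equation}\label{eq:step}
-e_s(h)-\eta_s(h)\ \le\ \int\phi_h\,dG^h_w-\theta_s(h;\bar w)\ \le\ e_s(h).
\end{equation}

Let $G_s$ be the measure on the first $s$ segments obtained by composing the
kernels $G^h_{w_1},\ldots,G^h_{w_s}$, with $G_0$ the unit mass at the prompt. Given
the document, the pools are independent of each other and of $Y$. Hence
\eqref{eq:count} yields
\[
\E\widehat\Psi=\sum_{\bar w}Q(\bar w)\int m\,dG_S,\qquad
\E\omega_i=\sum_{\bar w}Q(\bar w)\,G_S(\cX^S).
\]
Integrate~\eqref{eq:step} against $G_{s-1}$ and sum over $s$. The middle terms
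telescope to $\int m\,dG_S-\theta_1(H_1;\bar w)$. The terms
$\int\eta_s\,dG_{s-1}$ telescope to $1-G_S(\cX^S)$. Averaging over $Q$ gives
\begin{equation}\label{eq:bias}
-\eta-\bar e\ \le\ \E\widehat\Psi-\Psi\ \le\ \bar e,\qquad
\bar e=\sum_{\bar w}Q(\bar w)\sum_{s=1}^S\int e_s\,dG_{s-1}.
\end{equation}

\paragraph{Part (a).}
By~\eqref{eq:close}, resolution $\epsilon$ implies $e_s\le\epsilon$ almost
everywhere. Thus $\bar e\le S\epsilon$, which proves the bias bound. It can be
written as
\[
\E[\omega_iY_i]-S\epsilon\le\Psi\le\E[1-\omega_i(1-Y_i)]+S\epsilon .
\]
Each of the two random variables lies in an interval of length $C^S$. Applying the
one-sided Hoeffding inequality to each, at level $\alpha/2$, gives the interval.

\paragraph{Part (b).}
We first show that $\bar e\to0$ as $J\to\infty$, uniformly in $M$. Take any
sequence of pool sizes. Fix a context $h$ at which the invariance implication
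holds, and fix $\xi>0$. Give $\cX_w$ a Polish topology that generates its Borel
sets. By Lusin's theorem there is a compact set $F\subset\cX_w$, disjoint from the
exceptional null set, such that $P^h(\cX_w\setminus F)\le\xi$ and such that
$\phi_h$ and all $\ell_{h_j}$ are continuous on $F$. The sets
\[
\Big\{(x,x')\in F^2:\ \max_{j\le J}|\ell_{h_j}(x)-\ell_{h_j}(x')|\le4b+1,\ \
|\phi_h(x)-\phi_h(x')|\ge\xi\Big\}
\]
are compact and decrease with $J$. By invariance their intersection is empty, so
they are empty for large $J$. For such $J$, \eqref{eq:close} and the bounds
$G^h_w,T^h_w\le CP^h$ give $e_s(h)\le\xi+2C\xi$. Thus $e_s(h)\to0$ for almost every
$h$. Since $G_{s-1}$ is at most $C^{s-1}$ times the law of $H_s$, dominated
convergence gives $\bar e\to0$.

For fixed $J$, Lemma~\ref{lem:unassigned} gives $\eta_s(h)\to0$ as $M\to\infty$,
and the same domination gives $\eta\to0$. Choose $J_N$ and $M_N(J)$ so that
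$\bar e\le1/N$ and $\eta\le1/N$ beyond them. By~\eqref{eq:bias}, the bias is then
at most $2/N$.

For each $N$, the variables $\omega_iY_i$ are independent, identically
distributed, and bounded by $C^S$. If $\mathrm{Var}(Y\mid\bar X)\ge\sigma_0^2$,
conditioning on the document and the pools shows that their variance is at least
$\sigma_0^2\E\omega_i^2\ge\sigma_0^2(1-\eta)^2$. Lyapunov's theorem applies. By
Chebyshev's inequality, the ratio of $\hat\sigma^2$ to the variance tends to one in
probability. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}\label{pf:gap}

By~\eqref{eq:bias} and symmetry, it suffices to bound $e=e_1(h_0)$ for $w=1$. Let
$\gamma_A$ be the law of $(\tilde X,X')$ restricted to $A$, with noise coordinates
removed. Its marginals are at most $CP_1^{h_0}$. All contexts are probes, so
by~\eqref{eq:close} it is carried by $\{D\le a\}$ with $a=8\log\Gamma+1$.

Add to $\gamma_A$ its image under exchange of the two coordinates. Restrict the
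sum to $\{m(x')>m(x)\}$, divide by $4C$, and call the result $\gamma$. Its
marginals are at most $P_1^{h_0}/2$, and
$\int\{m(x')-m(x)\}\,d\gamma=e/(4C)$. Lemma~\ref{lem:rematch} gives two
specifications with constant $2\Gamma^6\exp(a)\le6\Gamma^{14}$. Their values of
$\theta_1(h_0;1)$ differ by at least $c_0\Gamma^{-2}e/(4C)$. This difference is at
most $\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{pf:minimax}

All implied constants depend only on $d$. Let $v_1,\ldots,v_d$ be the standard
basis of $\R^d$.

\paragraph{A common upper bound.}
Fix a finite $a\in[1,t]$, take $h_0=0$ and $h_j=av_j$, and let
$L_j(u)=au_j-a^2/2$. Consider any profile that satisfies~\eqref{eq:profile} with
this $L$ and $b=5$. Profiles within $4b+1$ have values of $L$ within $6b+1=31$. The
resolution is therefore at most $31\sqrt d/a$.

Unit cubes for $L(U)$ are cubes of side $1/a$ for $U$, whose density at $h=0$ is at
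most $2\varphi$. Their probabilities therefore satisfy
$\sum_k\sqrt{p_k}\lesssim a^{d/2}$. Take $M=\lceil a^{d+2}\rceil$.
Lemma~\ref{lem:unassigned} gives
$\eta\lesssim M^{-1/2}\sum_k\sqrt{p_k}\lesssim1/a$. Apply
Theorem~\ref{thm:est}(a) with $Q$ concentrated on $w=1$ and then on $w=0$, using
the same pools, and take the difference. With $N'\le N$ respondents, and since the
weights are bounded,
\begin{equation}\label{eq:upper}
\E|\hat\tau-\tau|\lesssim N'^{-1/2}+a^{-1}.
\end{equation}

\paragraph{Upper bound with scoring.}
Take $a=\min\{t,\sqrt N\}$, $N'=N$, and
$\ell_j(x)=\log p(x\mid h_j)-\log p(x\mid0)$. The Jacobian of $\Phi_w$ cancels, so
$|\ell_j(x)-L_j(u)|\le\log4$. The number of queries is at most
$(d+2)NM\le2(d+2)N^{2+d/2}$. Now apply~\eqref{eq:upper}.

\paragraph{Upper bound with sampling.}
We may assume that $n$ exceeds a constant depending on $d$. Put
$a_n=\sqrt{\log n}/4$, $a=\min\{t,\sqrt N,a_n\}$, and $N'=\lceil a^2\rceil$. The
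pools then need at most $N'M\le n/2$ draws. Draw $\lfloor n/(2d+2)\rfloor$
auxiliary segments in each of the contexts $h_0,\ldots,h_d$. For $x=(w,r)$, let
$B(x)=\{(w,r'):\|r'-r\|\le1/a\}$. Let $\hat\ell_j(x)$ be the logarithm of the ratio
of the empirical frequencies of $B(x)$ under $h_j$ and $h_0$. Set it to zero if
either frequency vanishes.

Let $u=\Phi_w^{-1}(r)$. The latent values that correspond to $B(x)$ include the
ball of radius $1/(2a)$ around $u$, and lie in the ball of radius $2/a$. Hence
\[
\Big|\log\frac{P^{h_j}(B(x))}{P^{0}(B(x))}-L_j(u)\Big|\le2+\log4 .
\]
If $\|u\|\le a_n$, then for $j=0,\ldots,d$,
\[
P^{h_j}(B(x))\gtrsim a_n^{-d}\exp\{-2(a_n+1)^2\}\gtrsim a_n^{-d}n^{-1/4},
\]
which exceeds $n^{-1/3}$ for large $n$. By Chernoff's bound, the $d+1$ frequencies
are within a factor two of their means except with probability
$\exp\{-\Omega(n^{2/3})\}$. In that case
$\|\hat\ell(x)-L(u)\|_\infty\le2+2\log4<5$. Moreover,
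$\P(\|U\|>a_n\mid h=0)\lesssim\exp(-a_n^2/4)=n^{-1/64}$.

Define $\tilde\ell=\hat\ell$ wherever the error is at most $5$, and
$\tilde\ell=L$ elsewhere. Given the auxiliary draws, \eqref{eq:upper} applies to
$\tilde\ell$. The estimators based on $\hat\ell$ and $\tilde\ell$ are bounded, and
they agree except with probability $O(N'Mn^{-1/64})=O(1/a_n)$. The risk is
therefore $O(1/a)$, as required.

\paragraph{Lower bounds.}
Let model~0 have $\Phi_0=\Phi_1=\mathrm{id}$ and $k(w,u\mid h)=\varphi(u-h)/2$. All
outcomes below are Bernoulli, with mean $1/2$ when $w=0$. With this generator,
compare the constant means $1/2$ and $1/2+1/(4\sqrt N)$ for $w=1$. The
Kullback--Leibler divergence between the two laws of the data is at most $1/4$. Le
Cam's two-point bound gives risk $\gtrsim N^{-1/2}$ for both kinds of access.

For the other terms, give model~0 the mean response
$m(1,r)=1/2+\max\{-1,\min(1,r_1)\}/4$. Fix a finite $a\in[1,t]$, and put
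$\epsilon=1/(16a)$ and $\beta(y)=(1-y^2)^2\one\{|y|\le1\}$. Note that
$|\beta'|\le2$. Model~1 has the same function $m$, $\Phi_0=\mathrm{id}$, and
\[
\Phi_1(u)=u+\epsilon\beta(u_1)v_1 .
\]
This map sends the slab $\{|u_1|\le1\}$ onto itself and is the identity outside it.
The latent density is that of model~0, except that for $|h_1|\le a$ we set
\[
k(1,u\mid h)=\tfrac12\,\varphi(\Phi_1(u)-h)\,\{1+\epsilon\beta'(u_1)\}.
\]
Here $h_1$ denotes the first coordinate of $h$. The ratio of this density to
$\varphi(u-h)/2$ is
\[
\exp\{-\epsilon\beta(u_1)(u_1-h_1)-\epsilon^2\beta(u_1)^2/2\}\,
\{1+\epsilon\beta'(u_1)\}.
\]
It lies in $[1/2,2]$, because $|\epsilon\beta(u_1)(u_1-h_1)|\le1/8$ and
$|\epsilon\beta'|\le1/8$. The Lipschitz conditions also hold, so both models belong
to $\mathcal P_t$.

Let $G$ be standard normal. At $h=0$ in model~1, $\Phi_1(U)$ is distributed as $G$
given $W=1$ and as $\Phi_1(G)$ given $W=0$. The two effects therefore differ by
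\[
\tfrac12\,\E[m(1,\Phi_1(G))-m(1,G)]=\frac\epsilon8\,\E\beta(G_1)\ \gtrsim\ \frac1a .
\]

For $|h_1|\le a$, the two models have the same density $p(\cdot\mid h)$. If $t$ is
finite, taking $a=t$ makes all queries and all responses identically distributed.
The risk is then $\gtrsim1/t$ for both kinds of access.

For sampling, take $a=\min\{t,1+\sqrt{2\log(8n)}\}$. A context with $|h_1|>a$
exists only when $a<t$. In such a context the two densities agree outside the slab,
which has probability at most $\exp\{-(a-1)^2/2\}=1/(8n)$ in both models. Coupling
the queries one at a time makes all the data, including the reported
log-probabilities, identical with probability at least $7/8$. On that event the two
absolute errors sum to at least the difference in effects. The risk is therefore
$\gtrsim1/a\gtrsim1/t+(\log n)^{-1/2}$. \qed

\subsection{Lemmas}\label{pf:lemmas}

\begin{lemma}[Rematching]\label{lem:rematch}
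Suppose Assumptions~\ref{a:gen} and~\ref{a:overlap} hold and segments have a noise
coordinate. Fix a position, and let $x,x'$ denote segments without that coordinate.
Let $\gamma$ be a measure on $\cX_1^2$, carried by $\{D\le a\}$, whose marginals
are at most $P_1^{h_0}/2$. There are two twin specifications, admissible with
constant $2\Gamma^6\exp(a)$, whose edited laws $T'$ and $T''$ satisfy
\[
\int\phi\,d(T'')^h_1-\int\phi\,d(T')^h_1
=P^h(W=0)\int\nu_h(x)\{\phi(x')-\phi(x)\}\,\gamma(dx,dx')
\]
for all $h$ and bounded $\phi$. Here $\nu_h>0$ and $\nu_{h_0}\ge\Gamma^{-2}$ almost
everywhere, and $\nu_h\in L^1(P_1^{h_0})$ depends continuously on $P^h$ in total
variation.
\end{lemma}

\begin{proof}
Write $P_w=P_w^{h_0}$.

\emph{Step 1: from a pairing to a specification.} Let $\Pi$ be a probability
measure on $\cX_0\times\cX_1$, carried by $\{D\le a'\}$. Suppose its first marginal
is $P_0$ and its second marginal is within a factor $A$ of $P_1$. Put $\Pi_0=\Pi$.
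Reweight $\Pi$ by a function of $x_1$ to obtain $\Pi_1$ with second marginal $P_1$.
Then $\Pi_0$ and $\Pi_1$ are within a factor $A$.

Take the content space $\cX_0\times\cX_1\times[0,1]$, and identify it with $[0,1]$
by a Borel isomorphism. Under $\Pi_w\otimes\mathrm{Leb}$, the conditional law given
$x_w$ has no atoms. For a segment $x_w$ with noise coordinate $\xi$, let
$z'(x_w,\xi)$ be the $\xi$-quantile of that law. Outside a null set this map is
invertible within each arm: read off $x_w$ and apply the conditional distribution
function. Let $\rho'_w$ be the point mass at the inverse.

Under $P_w^h$, the new content has law
$\exp\{\ell_h(x_w)\}\,\Pi_w\otimes\mathrm{Leb}$. Every $\ell_h$ is an almost
everywhere limit of a sequence of probe scores, because the probes are dense in
total variation. Hence $|\ell_h(x_0)-\ell_h(x_1)|\le a'$ for $\Pi$-almost every
pair. The two arm-specific laws of the content are thus within a factor
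$A\exp(a')$ of each other, and also of their mixture. Applying $\rho'_w$ shows that
this twin specification is admissible with constant $A\exp(a')$. Without the noise
coordinate, its edited law for $w=1$ is
\begin{equation}\label{eq:edited}
P^h(W=1)\,P_1^h+P^h(W=0)\int\Pi(\cdot\mid x_0)\,P_0^h(dx_0).
\end{equation}

\emph{Step 2: the first pairing.} Draw a true content from $K^{h_0}$, and word it
independently with $\rho_0$ and $\rho_1$. The resulting pair has marginals within a
factor $\Gamma$ of $P_0$ and $P_1$. By Proposition~\ref{prop:score} it satisfies
$D\le4\log\Gamma$. Reweight by a function of $x_0$ so that the first marginal is
$P_0$, and call the result $\Pi'$. Its second marginal is within a factor
$\Gamma^2$ of $P_1$. Step~1 gives a specification with constant $\Gamma^6$.

\emph{Step 3: the second pairing.} Write
$\gamma(dx,dx')=P_1(dx)\,V(x,dx')$, where $V(x,\cX_1)\le1/2$. Let $\bar V$ be the
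Markov kernel that moves according to $V$ and otherwise stays in place. Then
$P_1/2\le P_1\bar V\le3P_1/2$. Obtain $\Pi''$ from $\Pi'$ by applying $\bar V$ to
the second coordinate. It is carried by $\{D\le4\log\Gamma+a\}$, and its second
marginal is within a factor $2\Gamma^2$ of $P_1$. Step~1 gives a specification with
constant $2\Gamma^6\exp(a)$.

Let $\nu_h$ be the density of $\int\Pi'(\cdot\mid x_0)P_0^h(dx_0)$ with respect to
$P_1$. Subtracting the two versions of~\eqref{eq:edited} gives the stated identity.
Step~2 gives $\nu_{h_0}\ge\Gamma^{-2}$, and $\nu_h>0$ follows because $P_0^h$ and
$P_0$ are equivalent. Finally, $P_0^h$ is continuous in $P^h$, and a Markov kernel
does not increase total variation distance.
\end{proof}

\begin{lemma}[Unassigned segments]\label{lem:unassigned}
Suppose~\eqref{eq:c} and~\eqref{eq:profile} hold. Let $p_k$ be the probability, in
the experimental context $h$, that $L(Z)$ lies in the cube $k+[0,1)^J$, for
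$k\in\mathbb Z^J$. For either choice of donor arm, the expected fraction of
unassigned segments satisfies
\[
\eta_s(h)\le\frac3c\sum_k\min\{p_k,1/M\}.
\]
In particular, it tends to zero as $M\to\infty$.
\end{lemma}

\begin{proof}
Condition on the contents of the pool. Segments in the same cube have profiles
within $2b+1$ of each other. By~\eqref{eq:c}, they are donors independently, each
with probability at least $c$. If a cube has $j$ members and at least $cj/2$
donors, all its members can be assigned within the cube, since $C\ge2/c$. By
Chernoff's bound this fails with probability at most $\exp(-cj/8)$.

Assigning within cubes therefore leaves, in expectation, at most
$\sup_j j\exp(-cj/8)<3/c$ unassigned segments per occupied cube. The maximum
assignment leaves no more than this one does. The expected number of occupied cubes
is at most $\sum_k\min\{Mp_k,1\}$. Dividing by $M$ gives the bound, and dominated
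convergence gives the limit.
\end{proof}

\end{document}
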